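# An accelerated method with optimal complexity for split variational inequalities with monotone Lipschitz operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work determines the dimension-free oracle complexity of the solvable split inclusion $0\in(F_1+\partial g_1)(z)$, $0\in(F_2+\partial g_2)(Az)$. The $g_i$ are proper, lower semicontinuous and convex. The $F_i$ are monotone and $M$-Lipschitz, and satisfy $\langle F_ix-F_iy,x-y\rangle\le L\|x-y\|^2$ with $L\le M$. Accuracy is measured by a restricted Minty gap and by the violation of the linear coupling. If $R$ bounds $\sqrt{1+\|A\|^2}$ times the norm of a solution, then the optimal number of oracle calls for small $\varepsilon$ has order $MR/\varepsilon+LMR^2/\varepsilon^2$. The upper bound is attained by a self-adaptive method that does not use $\|A\|$ and converges strongly to the minimum-norm solution. The lower bound holds for randomized methods that access the $F_i$ by evaluation, already for affine operators without constraints. Consequently, split monotone variational inequalities are quadratically harder than smooth split convex-concave saddle-point problems.

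**Keywords:** split variational inclusion; split variational inequality; oracle complexity; self-adaptive stepsize; strong convergence

**Mathematics Subject Classification:** 47J20, 47J25, 65K15, 90C60

## 1. Introduction

Throughout, $\chi_1$ and $\chi_2$ are real Hilbert spaces and $A:\chi_1\to\chi_2$ is bounded and linear. We write $J_\kappa^G=(I+\kappa G)^{-1}$ for the resolvent of a maximal monotone operator $G$. For two such operators $G_1$ and $G_2$, the split variational inclusion problem asks for a point of

$$S=\{z\in\chi_1:\ 0\in G_1(z),\ 0\in G_2(Az)\}.\tag{1.1}$$

We consider operators of the form

$$G_i=F_i+\partial g_i,\qquad i=1,2,\tag{1.2}$$

where $F_i:\chi_i\to\chi_i$ is monotone and Lipschitz continuous, and $g_i$ is proper, lower semicontinuous and convex. This is Moudafi's problem [11] with subdifferentials as the set-valued parts. Indicator functions $g_i$ give the split variational inequality of Censor, Gibali and Reich [4]. The choice $F_i=0$ gives split feasibility and split minimization. Any problem (1.1) can be rewritten in this form by taking $F_i=I-J_\kappa^{G_i}$ and $g_i=0$.

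The basic iteration for (1.1), due to Byrne et al. [3], is

$$x_{n+1}=J_\kappa^{G_1}\big(x_n-\ell A^*(I-J_\kappa^{G_2})Ax_n\big),\qquad 0<\ell<2/\|A\|^2 .$$

Zhang and Ma [18] sought to accelerate methods of this kind with inertia and a conjugate direction whose memory parameter tends to zero. To avoid $\|A\|$, they chose the stepsize from the inner-product quotient

$$\frac{\langle Fx-Fy,x-y\rangle}{\|x-y\|^2}\tag{1.3}$$

of the operator $F=A^*(I-J_\kappa^{G_2})A$. Their theorem asserts strong convergence when the iterates are bounded. It gives no rate.

For a general monotone operator, the quotient (1.3) can be far smaller than the Lipschitz constant. It vanishes, for example, when the operator is linear and skew. We therefore keep two constants $0\le L\le M$:

$$\|F_ix-F_iy\|\le M\|x-y\|,\qquad 0\le\langle F_ix-F_iy,x-y\rangle\le L\|x-y\|^2.\tag{1.4}$$

For a single variational inequality on a set of radius $R$, a Minty gap of $\varepsilon R$ costs order $MR/\varepsilon$ evaluations [12, 14]. The lower bound already holds for skew operators, so $L$ plays no role. Recent refinements that separate gradient terms from coupling terms [10, 15] also concern a single inclusion.

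These upper bounds do not transfer to (1.1), because a zero of $G_1+A^*G_2A$ need not belong to $S$. The usual convergence proofs for split problems rest on the summability of squared residuals, which leads to bounds of order $\varepsilon^{-2}$.

**Question:** How far can methods for (1.1)–(1.2) be accelerated, and can the best rate be reached with strong convergence and without knowing $\|A\|$?

The answer depends on the quotient (1.3). Assume that $S\neq\emptyset$ and that (1.4) holds. Let $R$ bound $\sqrt{1+\|A\|^2}$ times the norm of a solution, and measure accuracy as in Definition 2.2. Our contributions are as follows.

- We give a method that, from an initial stepsize $\tau\ge1/M$, finds an $\varepsilon$-solution in
$$O\Big(1+\log(\tau M)+\frac{MR}{\varepsilon}+\frac{LMR^2}{\varepsilon^2}\Big)$$
iterations. It needs none of $M$, $L$, $R$ and $\|A\|$, and it converges strongly to the minimum-norm solution (Theorem 3.1).

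- We prove that the last two terms are both necessary when $\tau L\le1$ and the dimension is unrestricted. This holds for every randomized method that accesses the $F_i$ by evaluation, even if $A=I$, $g_i=0$ and the $F_i$ are affine (Theorem 4.1).

- We deduce that monotone Lipschitz split variational inequalities have complexity of order $\varepsilon^{-2}$, whereas smooth convex-concave split saddle-point problems need only $O(\varepsilon^{-1})$ iterations (Section 5.2). Without the split structure, both classes have complexity of order $\varepsilon^{-1}$.

Several ingredients come from earlier work. The anchored projection is Haugazeau's [7]; see also [16] and the level methods [1, 9]. The correction step is of Tseng's type [17], and the bifunction notation is that of Blum and Oettli [2]. Giselsson [6] treats a linear skew part separately within a projection-correction method for a single inclusion. Tridiagonal hard instances are classical [13, 14], and our treatment of randomized methods follows the block Krylov reduction of Chewi et al. [5]. To our knowledge, the restart rule based on (1.3), the resulting rate, and the hard instance for the term $LMR^2/\varepsilon^2$ are new.

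Section 2 fixes the notation. Section 3 analyzes the method, and Section 4 proves the lower bound. Applications and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Put $\chi=\chi_1\times\chi_2$ and

$$\mathcal Ax=(x,Ax),\qquad F(u)=(F_1u_1,F_2u_2),\qquad g(u)=g_1(u_1)+g_2(u_2).$$

Then $\|\mathcal A\|=\sqrt{1+\|A\|^2}$ and $S=\{z:0\in(F+\partial g)(\mathcal Az)\}$. The operator $F+\partial g$ is maximal monotone, so $S$ is closed and convex. We write $P_C$ for the projection onto a closed convex set $C$, and $\operatorname{prox}_{tg}=J_t^{\partial g}$.

The next notion lets us treat variational inequalities and saddle-point problems together.

**Definition 2.1.** An *$(M,L)$-model* of $F$ is a function $\Psi:\chi\times\chi\to\mathbb R$ such that each $\Psi(y,\cdot)$ is convex and differentiable, its gradient $B(y,\cdot)$ satisfies $B(y,y)=Fy$, and

$$\|B(y,u)-B(y',u')\|\le M(\|y-y'\|+\|u-u'\|),\tag{2.1}$$

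$$0\le-\Psi(u,y)-\Psi(y,u)\le L\|u-y\|^2\tag{2.2}$$

for all arguments. For $y\in\operatorname{dom}g$ we set $\Phi(y,u)=\Psi(y,u)+g(u)-g(y)$.

Under (1.4), the *standard model* $\Psi(y,u)=\langle Fy,u-y\rangle$ is an $(M,L)$-model. It has $B(y,u)=Fy$, and the middle term of (2.2) is $\langle Fu-Fy,u-y\rangle$.

**Definition 2.2.** Fix $R>0$ and $\tau>0$. The restricted Minty gap of $u\in\operatorname{dom}g$ is

$$\operatorname{gap}(u)=\sup\{\langle Fp,u-p\rangle+g(u)-g(p):\ p\in\operatorname{dom}g,\ \|p-u\|\le R\}.$$

We call $u=(u_1,u_2)$ an *$\varepsilon$-solution* if

$$\operatorname{gap}(u)\le\varepsilon R\qquad\text{and}\qquad\operatorname{dist}(u,\mathcal A\chi_1)\le\tau\varepsilon .$$

The first condition bounds the gap of each of the two inclusions. The second implies $\|Au_1-u_2\|\le\|\mathcal A\|\tau\varepsilon$. The scale $\tau$ has the units of a stepsize, and a natural choice is $\tau=1/M$.

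**Lemma 2.1.** Let $\Psi$ be a model of $F$.

(a) For $p,u\in\operatorname{dom}g$, we have $\Phi(p,p)=0$ and
$$\langle Fp,u-p\rangle+g(u)-g(p)\le\Phi(p,u)\le-\Phi(u,p).$$

(b) If $z\in S$ and $y\in\operatorname{dom}g$, then $\Phi(y,\mathcal Az)\le0$.

(c) (Minty's lemma.) If $u\in\chi$ satisfies $\langle Fp,u-p\rangle+g(u)-g(p)\le0$ for all $p\in\operatorname{dom}g$, then $0\in Fu+\partial g(u)$.

*Proof.* Condition (2.2) gives $\Psi(p,p)=0$ and the right inequality in (a). The left inequality is the gradient inequality for $\Psi(p,\cdot)$ at $p$.

For (b), the inclusion $-F(\mathcal Az)\in\partial g(\mathcal Az)$ and the left inequality give $\Phi(\mathcal Az,y)\ge0$. Now apply the right inequality.

In (c), the hypothesis forces $u\in\operatorname{dom}g$. Take $p=u+s(p'-u)$ with $p'\in\operatorname{dom}g$, use the convexity of $g$, divide by $s$, and let $s\downarrow0$. This gives $g(p')\ge g(u)-\langle Fu,p'-u\rangle$. □

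**Lemma 2.2.** Let $W(x)=\{z\in\chi_1:\langle x,z-x\rangle\ge0\}$.

(a) If $z\in W(x)$, then $\|z-x\|^2\le\|z\|^2-\|x\|^2$.

(b) If $C\subset\chi_1$ is nonempty, closed and convex, then $C\subset W(P_C0)$.

*Proof.* Expanding $\|x+(z-x)\|^2$ gives (a). Part (b) is the variational characterization of the projection. □

## 3. Strong convergence and complexity

We use the following assumptions.

**(a1)** $S\ne\emptyset$, $z^\dagger=P_S0$, and $R>0$ satisfies $R\ge\|\mathcal A\|\,\|z^\dagger\|$.

**(a2)** The operators have the form (1.2), and $\Psi$ is an $(M,L)$-model of $F$.

**(a3)** $M\ge\max\{L,1/\tau\}$.

The last condition can always be met by increasing $M$. The method runs in cycles, and the index $k$ is reset at the start of each cycle.

**Algorithm 1**

**Step 0.** Set $\delta=10^{-3}$, $t=\tau$ and $x_0=0\in\chi_1$.

**Step 1.** Start a cycle with $k=0$, $s_0=0\in\chi$ and $w_0=\mathcal Ax_0$.

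**Step 2.** With $a_k=\mathcal Ax_k$, compute

$$\begin{aligned}
y_k&=\operatorname{prox}_{tg}\big(w_k-tB(a_k,w_k)\big),\\
u_k&=\operatorname{prox}_{tg}\big(a_k+s_k-tB(y_k,a_k)\big),\\
w_{k+1}&=y_k-t\big(B(u_k,y_k)-B(a_k,w_k)\big),
\end{aligned}\tag{3.1}$$

and the numbers

$$\begin{aligned}
\beta_k&=\Psi(y_k,u_k)-\Psi(y_k,a_k)-\langle B(y_k,a_k),u_k-a_k\rangle,\\
\Delta_k&=\|a_k-u_k\|^2+\|w_k-y_k\|^2,\\
q_k&=\frac{-\Psi(u_k,y_k)-\Psi(y_k,u_k)}{\|u_k-y_k\|^2}\qquad(q_k=0\text{ if }u_k=y_k).
\end{aligned}$$

Accept the step if

$$\|w_{k+1}-y_k\|^2+2t\beta_k\le\tfrac12\Delta_k\qquad\text{and}\qquad tq_k\le\delta.\tag{3.2}$$

Otherwise reject it: halve $t$, take $x_k$ as the new $x_0$, and go to Step 1.

**Step 3.** Set

$$\begin{aligned}
\Gamma_k&=s_k+a_k-u_k,\\
H_k&=\{z\in\chi_1:\langle\Gamma_k,\mathcal Az-u_k\rangle+t(\Phi(y_k,u_k)-\beta_k)\le0\},\\
x_{k+1}&=P_{H_k\cap W(x_k)\cap W(x_0)}\,0,\\
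s_{k+1}&=s_k+\mathcal Ax_{k+1}-u_k.
\end{aligned}\tag{3.3}$$

With $n=k+1$, record

$$\bar x_n=\frac1n\sum_{j=1}^nx_j,\qquad\bar u_n=\frac1n\sum_{j=0}^{n-1}u_j,\qquad\rho_n=\frac{(\|x_n\|^2-\|x_0\|^2)^{1/2}}{nt}.$$

**Step 4.** If $t(q_0+\dots+q_k)\ge\delta$, take $x_{k+1}$ as the new $x_0$ and go to Step 1. Otherwise increase $k$ by one and go to Step 2.

An *iteration* is one execution of Step 2, followed by Steps 3 and 4 if the step is accepted. After $N$ iterations, $x^{(N)}$ denotes the current point. The *output* $(\hat x_N,\hat u_N)$ is a recorded pair with the smallest value of $\rho_n$ over all cycles so far.

**Remark 3.1.** For the standard model, $\beta_k=0$ and $q_k$ is the quotient (1.3). An iteration then uses three values of $F$, two proximal steps with the corresponding values of $g$, and one application each of $A$ and $A^*$. The projection in (3.3) involves only three half-spaces. The direction $\Gamma_k$ keeps its full memory within a cycle, and the quotients decide when that memory is erased.

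The proofs use only that $q_k$ lies between the displayed quotient and $L$. Hence one may also take $q_k=L$ when $L$ is known. No constant has been optimized.

**Lemma 3.1.** The stepsize always satisfies $t\ge t_*:=\delta/(2M)$, and at most $\log_2(\tau M)+11$ steps are rejected.

*Proof.* By (2.1), $\|w_{k+1}-y_k\|^2\le2t^2M^2\Delta_k$ and $\beta_k\le\frac M2\Delta_k$. Also $q_k\le L\le M$. Thus (3.2) holds whenever $tM\le\delta$. Both claims follow, since $\tau\ge1/M$ and $2/\delta<2^{11}$. □

**Lemma 3.2.** Algorithm 1 is well defined. The norms $\|x^{(N)}\|$ are nondecreasing, and

$$\|x^{(N)}-z^\dagger\|^2\le\|z^\dagger\|^2-\|x^{(N)}\|^2.\tag{3.4}$$

After $n$ accepted steps of a cycle, put $D=\|\mathcal A\|(\|x_n\|^2-\|x_0\|^2)^{1/2}$. Then $D\le R$ and

$$\max_{k\le n}\|a_k-a_0\|\le D,\qquad\sum_{k<n}\|a_{k+1}-a_k\|^2\le D^2.\tag{3.5}$$

*Proof.* By (3.1), $\Gamma_k/t-B(y_k,a_k)\in\partial g(u_k)$. Add the corresponding subgradient inequality to the gradient inequality for $\Psi(y_k,\cdot)$ at $a_k$. For every $p\in\chi$, this gives

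$$\Phi(y_k,p)\ge\Phi(y_k,u_k)-\beta_k+\frac1t\langle\Gamma_k,p-u_k\rangle .$$

Hence $S\subset H_k$ by Lemma 2.1(b).

Initially $S\subset W(0)=\chi_1$. By induction and Lemma 2.2(b), every intersection in (3.3) contains $S$, and $S\subset W(x)$ for every generated point $x$. Lemma 2.2(a) now gives (3.4). Since $x_{k+1}\in W(x_k)\cap W(x_0)$, it also gives

$$\|x_{k+1}-x_k\|^2\le\|x_{k+1}\|^2-\|x_k\|^2,\qquad\|x_{k+1}-x_0\|^2\le\|x_{k+1}\|^2-\|x_0\|^2 .$$

The remaining assertions follow. □

The next lemma is the main estimate. It bounds the error of a cycle in terms of the progress $D$ made during that cycle alone.

**Lemma 3.3.** After $n\ge1$ accepted steps of a cycle, and with $D$ as above,

$$\|\mathcal A\bar x_n-\bar u_n\|\le\frac{25D}{n},\qquad\Phi(p,\bar u_n)\le\frac{25D}{nt}\big(\|p-\bar u_n\|+27D\big)\tag{3.6}$$

for every $p\in\operatorname{dom}g$.

*Proof.* There are three parts.

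***Part 1.*** *One step.* Let $k<n$ and $p\in\operatorname{dom}g$. We have $s_{k+1}=\Gamma_k+(a_{k+1}-a_k)$ and $s_k=\Gamma_k-(a_k-u_k)$. Since $x_{k+1}\in H_k$,

$$\begin{aligned}
\|s_{k+1}\|^2-\|s_k\|^2
&=2\langle\Gamma_k,a_{k+1}-u_k\rangle+\|a_{k+1}-a_k\|^2-\|a_k-u_k\|^2\\
&\le-2t\Phi(y_k,u_k)+2t\beta_k+\|a_{k+1}-a_k\|^2-\|a_k-u_k\|^2.
\end{aligned}$$

By (3.1), the vector $(w_k-w_{k+1})/t$ belongs to $B(u_k,y_k)+\partial g(y_k)$. It is therefore a subgradient of $\Phi(u_k,\cdot)$ at $y_k$, and

$$\begin{aligned}
\|w_{k+1}-p\|^2-\|w_k-p\|^2
&=2\langle w_k-w_{k+1},p-y_k\rangle+\|w_{k+1}-y_k\|^2-\|w_k-y_k\|^2\\
&\le2t\big(\Phi(u_k,p)-\Phi(u_k,y_k)\big)+\|w_{k+1}-y_k\|^2-\|w_k-y_k\|^2 .
\end{aligned}$$

Add these two estimates. Using (3.2), the definition of $q_k$, and $\Phi(u_k,p)\le-\Phi(p,u_k)$, we obtain

$$\begin{aligned}
&2t\Phi(p,u_k)+\|s_{k+1}\|^2+\|w_{k+1}-p\|^2+\tfrac12\Delta_k\\
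&\qquad\le\|s_k\|^2+\|w_k-p\|^2+\|a_{k+1}-a_k\|^2+2tq_k\|u_k-y_k\|^2 .
\end{aligned}\tag{3.7}$$

***Part 2.*** *A bound on the auxiliary sequences.* Define

$$Y_m^2=\|s_m\|^2+\|w_m-a_0\|^2+\frac12\sum_{k<m}\Delta_k,\qquad Y=\max_{1\le m\le n}Y_m,\qquad\Sigma=2t\sum_{k<n}q_k\|u_k-y_k\|^2 .$$

Fix $1\le m\le n$ and sum (3.7) over $k<m$. Use the convexity of $\Phi(p,\cdot)$, the initial values $s_0=0$ and $w_0=a_0$, the bound (3.5), and the identity

$$\|w_m-p\|^2-\|a_0-p\|^2=\|w_m-a_0\|^2+2\langle w_m-a_0,a_0-p\rangle.$$

The result is

$$2tm\,\Phi(p,\bar u_m)+Y_m^2\le2\|w_m-a_0\|\,\|p-a_0\|+D^2+\Sigma.\tag{3.8}$$

We shall take $p=\bar u_m$, which belongs to $\operatorname{dom}g$. This point has the two representations

$$\bar u_m=\mathcal A\bar x_m-\frac{s_m}{m}=\frac1m\sum_{k<m}a_k-\frac1m\sum_{k<m}(a_k-u_k).\tag{3.9}$$

Hence $\|\bar u_m-a_0\|\le D+\mu$, where $\mu=\min\{\|s_m\|,(\sum_{k<m}\Delta_k)^{1/2}\}$. Since $Y_m^2\ge\|w_m-a_0\|^2+\frac32\mu^2$, we have

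$$2\|w_m-a_0\|\,\mu\le\sqrt{2/3}\;Y_m^2\le\tfrac56Y_m^2.$$

Now put $p=\bar u_m$ in (3.8), and choose $m$ with $Y_m=Y$. The first term vanishes, so

$$\tfrac16Y^2\le2DY+D^2+\Sigma.\tag{3.10}$$

To bound $\Sigma$, note that $\Delta_k\le2Y^2$ for $k<n$. Therefore

$$\|u_k-y_k\|\le\|u_k-a_k\|+\|a_k-a_0\|+\|a_0-w_k\|+\|w_k-y_k\|\le D+3Y .$$

Step 4 and (3.2) ensure that $t\sum_{k<n}q_k\le2\delta$. Thus

$$\Sigma\le4\delta(D+3Y)^2\le D^2+\tfrac1{12}Y^2.$$

Substitution in (3.10) gives $Y^2\le24DY+24D^2$. Consequently,

$$Y\le25D,\qquad\Sigma\le4\delta(76D)^2\le24D^2 .$$

***Part 3.*** *Conclusion.* By (3.9), $\|\mathcal A\bar x_n-\bar u_n\|\le25D/n$ and $\|\bar u_n-a_0\|\le26D$. Inequality (3.8) with $m=n$ now gives

$$2tn\,\Phi(p,\bar u_n)\le50D\big(\|p-\bar u_n\|+26D\big)+25D^2 ,$$

which implies (3.6). □

**Theorem 3.1.** Suppose that (a1)–(a3) hold. There is an absolute constant $C$ with the following property. If $\varepsilon>0$ and

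$$N\ge\log_2(\tau M)+C\Big(1+\frac{MR}{\varepsilon}+\frac{LMR^2}{\varepsilon^2}\Big),\tag{3.11}$$

then

$$\|\mathcal A\hat x_N-\hat u_N\|\le\tau\varepsilon,\qquad\Phi(p,\hat u_N)\le\varepsilon\max\{R,\|p-\hat u_N\|\}\quad(p\in\operatorname{dom}g).\tag{3.12}$$

In particular, $\hat u_N$ is an $\varepsilon$-solution. Moreover, $x^{(N)}\to z^\dagger$, $\hat x_N\to z^\dagger$ and $\hat u_N\to\mathcal Az^\dagger$ strongly.

*Proof.* ***Part 1.*** *Good records.* Call a record *good* if $700D\le\varepsilon nt$, or equivalently $700\|\mathcal A\|\rho_n\le\varepsilon$. If some record is good, then so is the output. A good record satisfies (3.12), by Lemma 3.3 and the bounds $D\le R$ and $t\le\tau$. By Lemma 2.1(a), it gives an $\varepsilon$-solution.

***Part 2.*** *Counting iterations.* Suppose that the first $N$ iterations produce no good record. Within these iterations, let the $j$th cycle have $n_j$ accepted steps, stepsize $t_j$ and progress $D_j$. Then

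$$n_jt_j\le\frac{700D_j}{\varepsilon},\qquad\sum_jD_j^2\le R^2,$$

where the second inequality follows by telescoping and (3.4).

If the cycle is ended by Step 4, then $n_jt_jL\ge\delta$. Hence

$$n_j\le\frac{(n_jt_j)^2L}{\delta t_j}\le\frac{700^2LD_j^2}{\delta t_*\varepsilon^2}.$$

Every other cycle either ends with a rejection or is the last one. These cycles have pairwise different stepsizes of the form $\tau2^{-i}\ge t_*$. The reciprocals of their stepsizes therefore sum to at most $2/t_*$, so they contain at most $1400R/(\varepsilon t_*)$ accepted steps in total.

Adding the rejected steps, we find

$$N\le\log_2(\tau M)+11+\frac{1400R}{\varepsilon t_*}+\frac{700^2LR^2}{\delta t_*\varepsilon^2}.$$

Since $t_*=\delta/(2M)$, this contradicts (3.11) for a suitable absolute constant $C$.

***Part 3.*** *Strong convergence.* Let $\sigma=\lim_N\|x^{(N)}\|$. By Lemma 3.2, $\|\hat x_N\|\le\sigma\le\|z^\dagger\|$. By (3.12), $\mathcal A\hat x_N-\hat u_N\to0$ and $\limsup_N\Phi(p,\hat u_N)\le0$ for each $p\in\operatorname{dom}g$.

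Let $z$ be a weak cluster point of $(\hat x_N)$. Along the corresponding subsequence, $\hat u_N$ converges weakly to $\mathcal Az$. Lemma 2.1(a) and the weak lower semicontinuity of $g$ give

$$\langle Fp,\mathcal Az-p\rangle+g(\mathcal Az)-g(p)\le0\qquad(p\in\operatorname{dom}g).$$

Thus $z\in S$ by Lemma 2.1(c). Since $\|z\|\le\sigma\le\|z^\dagger\|$, we conclude that $z=z^\dagger$ and $\sigma=\|z^\dagger\|$.

Now (3.4) gives $x^{(N)}\to z^\dagger$. The sequence $(\hat x_N)$ converges weakly to $z^\dagger$ and its norms do not exceed $\|z^\dagger\|$, so it also converges strongly. Finally, $\hat u_N\to\mathcal Az^\dagger$. □

## 4. A matching lower bound

In this section, $\chi_1=\chi_2$ is finite-dimensional, $A=I$ and $g_1=g_2=0$. An oracle call returns the value of $F_1$ or $F_2$ at one point. A method may choose its queries and its output $(u_1,u_2)$ as arbitrary measurable functions of the previous answers and a random seed. It may know all the constants.

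Let $\mathcal P(M,L,R)$ be the class of these problems, in all finite dimensions, for which $F_1$ and $F_2$ are affine, satisfy (1.4), and have a common zero of norm at most $R/\sqrt2$. Every such problem satisfies (a1).

The first lemma reduces arbitrary randomized methods to a statement about nested subspaces.

**Lemma 4.1.** Suppose that a method makes at most $N$ calls and, on every problem in $\mathcal P(M,L,R)$, returns an $\varepsilon$-solution with probability at least $1/2$. Let $T_1,T_2\in\mathbb R^{\nu\times\nu}$ satisfy (1.4), and let $\zeta\in\mathbb R^\nu$ have norm at most $R/\sqrt2$. Let $V_0\subset V_1\subset\cdots$ be subspaces of $\mathbb R^\nu$ with

$$T_i\zeta\in V_1,\qquad T_iV_j\subset V_{j+1}\qquad(i=1,2,\ \ j<N).$$

Then there are $\gamma\ge1/2$ and $\xi_1,\xi_2\in V_N$ such that $\|\xi_1-\xi_2\|\le\sqrt2\,\tau\varepsilon$ and, for $i=1,2$,

$$|\langle T_i(\xi_i-\gamma\zeta),h\rangle|\le\varepsilon\quad\text{whenever }\|h\|=1\text{ and }\langle T_ih,h\rangle=0.\tag{4.1}$$

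*Proof.* Put $d=4\nu(N+2)$, and let $\chi_1=\chi_2=\mathbb R^{\nu\times d}$ with the Frobenius inner product. Fix a unit vector $v\in\mathbb R^d$ and define

$$\tilde F_i(X)=T_i(X-\zeta v^{\mathsf T}),\qquad F_i=U\circ\tilde F_i\circ U^{-1},$$

where $U$ is a Haar-distributed orthogonal transformation of $\chi_1$. For every $U$, this problem belongs to $\mathcal P(M,L,R)$.

We generate $U$ while the method runs. At each stage, $U$ has been exposed on a subspace $Z$, initially $\{0\}$. By the invariance of Haar measure, $U$ is conditionally uniform among the orthogonal extensions of $U|_Z$. The following two operations therefore produce the correct joint distribution.

1. Suppose that the method presents a point $x\notin UZ$, either as a query or as one of its two output components. The normalized component of $x$ orthogonal to $UZ$ has a preimage that is uniform on the unit sphere of $Z^\perp$. We realize this preimage as $P_{Z^\perp}\Xi/\|P_{Z^\perp}\Xi\|$, with a fresh standard Gaussian matrix $\Xi\in\mathbb R^{\nu\times d}$, and add it to $Z$.

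2. To answer a query $x$, we add $\tilde F_i(U^{-1}x)$ to $Z$. If this creates a new direction, we draw its image uniformly from the unit sphere of the orthogonal complement of the previous space $UZ$.

At the end we extend $U$ uniformly to the whole space.

At most $N+2$ Gaussian matrices are needed, and we draw all $N+2$ in advance. Their rows span a uniformly distributed subspace $\mathcal E\subset\mathbb R^d$ of dimension $d/4$. Put

$$\gamma=\|P_{\mathcal E^\perp}v\|,\qquad v'=\gamma^{-1}P_{\mathcal E^\perp}v .$$

The expectation of $1-\gamma^2$ is $1/4$. By Markov's inequality, $\gamma\ge1/2$ with probability at least $2/3$. We may therefore fix an outcome in which $\gamma\ge1/2$ and the output is an $\varepsilon$-solution.

We claim that after $j$ calls, $Xv'\in V_j$ for every $X\in Z$. The first operation preserves this property, because $\Xi v'=0$. The second raises $j$ by at most one, because

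$$\tilde F_i(X)v'=T_i(Xv'-\gamma\zeta).$$

This proves the claim. Thus $\xi_i=(U^{-1}u_i)v'$ belongs to $V_N$, and

$$\|\xi_1-\xi_2\|\le\|u_1-u_2\|=\sqrt2\operatorname{dist}(u,\mathcal A\chi_1)\le\sqrt2\,\tau\varepsilon.$$

Finally, let $h$ be as in (4.1). Define $p$ by replacing $u_i$ with $u_i\mp R\,U(hv'^{\mathsf T})$ and keeping the other component of $u$. Then $\|p-u\|=R$ and

$$\langle Fp,u-p\rangle=\pm R\langle T_i(\xi_i-\gamma\zeta),h\rangle .$$

The bound $\operatorname{gap}(u)\le\varepsilon R$ gives (4.1). □

**Theorem 4.1.** Let $M,R,\varepsilon,\tau>0$, $0\le L\le M$ and $\tau L\le1$. Suppose that a randomized method makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $1/2$ on every problem in $\mathcal P(M,L,R)$. Then

$$N+2\ge\max\Big\{\frac{MR}{6\varepsilon},\ \frac{LMR^2}{3600\,\varepsilon^2}\Big\}.$$

*Proof.* Put $m=N+2$. On $\mathbb R^n$, with standard basis $e_1,\dots,e_n$, define

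$$(Kx)_j=x_{j+1}-x_{j-1},\qquad x_0=x_{n+1}=0.$$

The matrix $K$ is skew and $\|K\|\le2$. It maps $E_j=\operatorname{span}\{e_1,\dots,e_j\}$ into $E_{j+1}$.

***Part 1.*** *The first term.* Take $n=\nu=2m$, $V_j=E_j$, $T_1=0$, $T_2=\frac M2K$, and

$$\zeta=\frac R{\sqrt{2m}}\sum_{j=1}^me_{2j},\qquad h=\frac1{\sqrt m}\sum_{j=1}^me_{2j-1}.$$

Then $K\zeta=Re_1/\sqrt{2m}$ and $Kh=-e_{2m}/\sqrt m$. Lemma 4.1 applies, and $\langle K\xi_2,h\rangle=-\langle\xi_2,Kh\rangle=0$. By (4.1),

$$\varepsilon\ge\frac{\gamma MR}{2\sqrt2\,m}\ge\frac{MR}{6m}.\tag{4.2}$$

This proves the theorem when $L=0$.

Let $L>0$ and $r=\lceil M/L\rceil$. If $r>m$, then $M/L>m$, and (4.2) gives

$$m\ge\frac LM\,m^2\ge\frac{LMR^2}{36\varepsilon^2}.$$

It remains to treat the case $r\le m$.

***Part 2.*** *The second instance.* Take $n=m+r-1$ and define $\pi,c\in\mathbb R^n$ by

$$\pi_j=\min\Big\{1,\frac{m+r-j}{r}\Big\},\qquad c=e_1-K\pi .$$

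Then $c_j=0$ for $j<m$, $c_m=1/r$, and $c_j=2/r$ for $m<j\le n$. Since $K$ is skew, $\langle c,\pi\rangle=\pi_1=1$. The number $\lambda=\|c\|$ satisfies $\lambda^2=(4r-3)/r^2$. As $M/L\le r\le2M/L$, we get

$$\frac L{2M}\le\lambda^2\le\min\Big\{2,\frac{4L}M\Big\}.\tag{4.3}$$

Let $\nu=n+2$. For $\xi=(x,\alpha,\alpha')\in\mathbb R^n\times\mathbb R\times\mathbb R$, set

$$\begin{aligned}
T_0\xi&=\big(\langle c,x\rangle c,\ \ 2\lambda\langle c,x\rangle+\lambda^2\alpha,\ \ 0\big),\\
T_1\xi&=M\,(0,-\alpha',\alpha),\\
T_2\xi&=\tfrac M8\big((Kx,0,0)+T_0\xi\big).
\end{aligned}$$

The map $T_1$ is skew and has norm $M$. The Frobenius norm of $T_0$ is $\sqrt6\,\lambda^2\le6$, so $\|T_2\|\le M$. Moreover,

$$0\le\langle T_2\xi,\xi\rangle=\frac M8\big(\langle c,x\rangle+\lambda\alpha\big)^2\le\frac{M\lambda^2}4\|\xi\|^2\le L\|\xi\|^2.\tag{4.4}$$

Thus $T_1$ and $T_2$ satisfy (1.4).

Put $\theta=R/(2\sqrt m)$, $\zeta=\theta(\pi,0,0)$ and $V_j=E_j\times\mathbb R^2$. Since $\|\pi\|^2\le2m$, we have $\|\zeta\|\le R/\sqrt2$. Also,

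$$T_1\zeta=0,\qquad T_2\zeta=\frac{M\theta}8(e_1,2\lambda,0)\in V_1 .$$

For $j<m$ the vector $c$ is orthogonal to $E_j$, so $T_iV_j\subset V_{j+1}$. Hence Lemma 4.1 applies.

***Part 3.*** *The second term.* Let $\alpha_i$ be the $\alpha$-coordinate of the vector $\xi_i$ given by Lemma 4.1. Taking $i=1$ and $h=(0,0,1)$ in (4.1) gives $M|\alpha_1|\le\varepsilon$. Consequently,

$$|\alpha_2|\le\frac\varepsilon M+\sqrt2\,\tau\varepsilon\le\frac{(1+\sqrt2)\varepsilon}{L}.\tag{4.5}$$

Next take $i=2$ and $h=(-c/\lambda,1,0)/\sqrt2$. By (4.4), $\langle T_2h,h\rangle=0$. The $\mathbb R^n$-component $x$ of $\xi_2$ lies in $E_{m-2}$. Thus $x$, $Kx$ and $e_1$ are all orthogonal to $c$, and (4.1) becomes

$$\frac M{8\sqrt2}\,\big|\lambda^2\alpha_2-2\gamma\theta\lambda\big|\le\varepsilon .$$

Using $\gamma\ge1/2$, (4.3) and (4.5), we conclude that

$$R\sqrt{\frac{LM}{8m}}\le2\gamma M\theta\lambda\le8\sqrt2\,\varepsilon+4L|\alpha_2|\le21\varepsilon .$$

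Squaring gives $m\ge LMR^2/(3600\varepsilon^2)$. □

**Corollary 4.1.** Let $0\le L\le M$, $\tau=1/M$ and $0<\varepsilon\le MR/24$. Consider all problems (1.1)–(1.2) that satisfy (1.4) and (a1), with oracles for $F_i$, $g_i$, $\operatorname{prox}_{tg_i}$, $A$ and $A^*$. The optimal worst-case number of calls needed for an $\varepsilon$-solution is

$$\Theta\Big(\frac{MR}\varepsilon+\frac{LMR^2}{\varepsilon^2}\Big).$$

This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.

*Proof.* Apply Theorem 3.1 with the standard model, and Theorem 4.1. The restriction on $\varepsilon$ absorbs the additive constants. □

**Remark 4.1.** The subdifferentials in (1.2) cannot be replaced by arbitrary maximal monotone operators without losing the dependence on $L$. Take $\tau=1/M$ and the instance of Part 2 with $r=1$. Write $\tilde F_2$ as the sum of its skew term involving $K$ and the maximal monotone affine map

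$$\tilde G(X)=\tfrac M8T_0X-T_2\zeta v^{\mathsf T}.$$

Since $T_0V_j\subset V_j$ for $j<m$, the map $(I+\kappa\frac M8T_0)^{-1}$ also preserves these subspaces. A call to $J_\kappa^{\tilde G}$, with any $\kappa>0$, therefore raises the index $j$ in Lemma 4.1 by at most one. The same is true of a call to the skew term. With the gap taken for the sum of the two terms, the proof gives $N+2\ge M^2R^2/(3600\varepsilon^2)$, although both forward operators are now skew.

## 5. Applications

### 5.1. Residuals for split variational inequalities and inclusions

When $L$ is known, the same number of iterations also bounds the forward-backward residual at a stepsize of order $1/L$.

**Corollary 5.1.** Assume (1.2), (1.4), (a1) and (a3), with $L>0$. Run Algorithm 1 with the standard model and $q_k=L$. Put $\ell=1/(2L)$. If $N$ satisfies (3.11), then

$$\frac1\ell\,\big\|\hat u_N-\operatorname{prox}_{\ell g}(\hat u_N-\ell F\hat u_N)\big\|\le\varepsilon .$$

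In particular, $\|F\hat u_N\|\le\varepsilon$ when $g=0$.

*Proof.* Write $u=\hat u_N$ and $p=\operatorname{prox}_{\ell g}(u-\ell Fu)$. The output is a good record, and now $ntL\le2\delta$. Hence $27D\le\varepsilon/L$, and Lemma 3.3 gives

$$\Phi(p,u)\le\frac\varepsilon{28}\Big(\|u-p\|+\frac\varepsilon L\Big).$$

Since $(u-p)/\ell-Fu\in\partial g(p)$, we also have

$$\Phi(p,u)\ge\frac1\ell\|u-p\|^2-\langle Fu-Fp,u-p\rangle\ge L\|u-p\|^2 .$$

Thus $b=L\|u-p\|/\varepsilon$ satisfies $28b^2\le b+1$. It follows that $b\le1/2$, as required. □

For $g=0$, monotonicity gives $\operatorname{gap}(u)\le R\|Fu\|$. The order in Corollary 4.1 is therefore optimal for this residual criterion as well.

For arbitrary maximal monotone $G_1$ and $G_2$ with $S\ne\emptyset$, take $F_i=I-J_\kappa^{G_i}$, $g=0$ and $M=L=\tau=1$. This gives strong convergence to $P_S0$ and resolvent residuals of order $R/\sqrt N$ for the problem studied in [18].

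### 5.2. Split saddle-point problems

Let $\chi_i=\chi_i'\times\chi_i''$. Let $f_i:\chi_i\to\mathbb R$ be convex in its first argument and concave in its second, with an $M$-Lipschitz gradient. Let $C_i=C_i'\times C_i''$ be nonempty, closed and convex. We seek a saddle point $z$ of $f_1$ on $C_1$ such that $Az$ is a saddle point of $f_2$ on $C_2$.

This is (1.1)–(1.2) with $F_i=(\nabla_1f_i,-\nabla_2f_i)$ and with $g_i$ the indicator function of $C_i$. Set

$$\Psi(y,u)=\sum_{i=1}^2\big(f_i(u_i',y_i'')-f_i(y_i',u_i'')\big).$$

**Corollary 5.2.** Assume (a1) and $\tau\ge1/M$. With this model, Algorithm 1 converges strongly to $z^\dagger$. It finds an $\varepsilon$-solution in $O(1+\log(\tau M)+MR/\varepsilon)$ iterations, each using a bounded number of values and gradients of the $f_i$.

*Proof.* The function $\Psi(y,\cdot)$ is convex, and its gradient has the blocks

$$\big(\nabla_1f_i(u_i',y_i''),\,-\nabla_2f_i(y_i',u_i'')\big).$$

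This gradient equals $Fy$ at $u=y$ and satisfies (2.1). Also $\Psi(u,y)+\Psi(y,u)=0$. Thus $\Psi$ is an $(M,0)$-model, and Theorem 3.1 applies. □

With known constants, an $O(1/\varepsilon)$ bound for this class can also be derived by applying the prox-method [12] to a saddle-point reformulation built from $\Psi$. Theorem 4.1 with $L=M$ shows that no method based on operator evaluations achieves this bound for general monotone operators. For these, order $M^2R^2/\varepsilon^2$ calls are necessary.

**Remark 5.1.** Suppose that $Fy=Ty+b$ is affine and that $T^*$ is also available. Let $P$ and $Q$ be the symmetric and skew parts of $T$. Then

$$\Psi(y,u)=\tfrac12\langle Pu,u\rangle-\tfrac12\langle Py,y\rangle+\langle Qy+b,u-y\rangle$$

is an $(M,0)$-model. For affine split problems, access to the adjoint thus lowers the complexity from order $\varepsilon^{-2}$ to $O(\varepsilon^{-1})$. Split feasibility and split minimization correspond to $F=0$ and $\Psi=0$, so Algorithm 1 also solves them in $O(\varepsilon^{-1})$ iterations.

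## 6. Conclusions

For solvable split problems of the form (1.2) with monotone Lipschitz operators, the optimal dimension-free complexity in the sense of Corollary 4.1 has order $MR/\varepsilon+LMR^2/\varepsilon^2$. While $\varepsilon\ge LR$, the split problem has the same order of complexity as a single variational inequality. For smaller $\varepsilon$ the quadratic term dominates, and the largest possible gain over $M^2R^2/\varepsilon^2$ is a factor of order $M/L$. Algorithm 1 attains this gain by using the quotient (1.3) to decide when to restart, and it converges strongly to the minimum-norm solution.

## References

1. A. Ben-Tal, A. Nemirovski, Non-Euclidean restricted memory level method for large-scale convex optimization, *Math. Program.*, **102** (2005), 407–456.
2. E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.
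3. C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, *J. Nonlinear Convex Anal.*, **13** (2012), 759–775.
4. Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, *Numer. Algor.*, **59** (2012), 301–323.
5. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, *J. ACM*, **71** (2024).
6. P. Giselsson, Nonlinear forward-backward splitting with projection correction, *SIAM J. Optim.*, **31** (2021), 2199–2226.
7. Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.
8. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017. (General reference for the standard facts in Section 2.)
9. G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.*, **149** (2015), 1–45.
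10. J. Lee, E. K. Ryu, C. Yun, Nesterov acceleration with operator decomposition, 2026, arXiv:2604.11105.
11. A. Moudafi, Split monotone variational inclusions, *J. Optim. Theory Appl.*, **150** (2011), 275–283.
12. A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15** (2004), 229–251.
13. A. S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), 153–175.
14. Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.*, **185** (2021), 1–35.
15. I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov, Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.
16. M. V. Solodov, B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Program.*, **87** (2000), 189–202.
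17. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
18. Y. Zhang, X. Ma, An accelerated conjugate method for split variational inclusion problems with applications, *AIMS Math.*, **10** (2025), 11465–11487.
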